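\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathcal G}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Tunability and Its Limits for Nonlinear Generative Priors\\ in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tunable generative prior allows its latent dimension to be chosen at inversion time. Li and Hand proved that, for linear generators and noiseless Gaussian measurements, this choice never improves on the full model. They asked whether nonlinear generators, such as ReLU networks, behave differently. We show that they do, and we determine how large the effect can be. For deep random ReLU networks with positive biases and a spiked spectrum, a truncated prior strictly outperforms the full prior, even though the signal is drawn from the full prior. An explicit limit formula identifies the cause. For suitable invertible ReLU networks that are arbitrarily close to linear, the improvement is by an unbounded factor. In general, with $m$ measurements and bi-Lipschitz distortion $\kappa$, the largest factor by which latent dimension $k=\alpha m$ can improve on the full model is $\kappa^{2/(1-\alpha)}$, up to a factor $\kappa^5$ and constants depending on $\alpha\in(0,1)$. The upper bound is a recovery guarantee for full-dimensional nonlinear priors that does not depend on their dimension, and it has the Bayes-optimal order for power-law spectra. Its proof rests on a Dvoretzky-type covering lemma for nonconvex sets.
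\end{abstract}

\section{Introduction}

In compressed sensing, a signal $x^\star$ must be estimated from $m$ linear measurements
\[
y=Ax^\star,
\]
where $m$ is smaller than the dimension of the signal. A generative model can supply the missing information: one searches its latent space for a point whose image explains $y$. Bora et al.~\cite{bora} proved that this succeeds for Lipschitz generators when $m$ exceeds the latent dimension by a logarithmic factor. Hand and Voroninski~\cite{hv} analyzed the optimization landscape for expansive random ReLU networks.

Invertible generators have no representation error, but their latent dimension exceeds $m$, so these guarantees do not apply to them. Asim et al.~\cite{asim} found that they are nevertheless effective when one selects a solution of small latent norm, and they bounded the error in the linear case. General priors are covered by the theory of posterior sampling~\cite{jalal}, which concerns a different estimator.

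Gunn et al.~\cite{gunn} trained generators whose latent vector can be truncated to any length $k$. In their experiments, an intermediate $k$ often gives the smallest error. Li and Hand~\cite{lh} then examined the simplest model of this situation, with a linear generator, noiseless Gaussian measurements, and a signal drawn from the full model. They proved that no truncation has smaller expected error than the full model. They attributed the experimental gains to nonlinearity, and left open whether it provably produces such gains, in particular for ReLU networks.

Our goal is to answer this question and to measure the effect. We keep the measurements, the reconstruction rule and the averaged error of~\cite{lh}, and change only the linearity of the generator. This one change reverses their inequality. The size of the reversal is limited by the distortion of the generator and by the ratio $m/(m-k)$, whatever the dimension of the full model.

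\subsection{Methodology}

Let $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n>0$. We say that $\Phi:\R^n\to\R^p$ has \emph{distortion at most $\kappa$} if
\begin{equation}\label{eq:bilip}
\|v-v'\|\le\|\Phi(v)-\Phi(v')\|\le\kappa\|v-v'\|\qquad\text{for all }v,v'.
\end{equation}
The constant $1$ on the left is a normalization, since rescaling $\Phi$ multiplies all errors by the same factor. No smoothness is assumed. The full generator and its truncations are
\[
G(z)=\Phi(\Sigma z),\quad z\in\R^n,\qquad\qquad \G_k(z)=G(z,0),\quad z\in\R^k.
\]
When $\Phi$ is an orthogonal matrix, this is the family studied in~\cite{lh}.

Let $m<n$. Let $z^\star\sim\mathcal N(0,I_n)$, and let $A\in\R^{m\times p}$ be independent of $z^\star$ with i.i.d.\ $\mathcal N(0,1)$ entries. Put $x^\star=G(z^\star)$ and $y=Ax^\star$. The reconstruction is $\widehat x(k)=\G_k(\widehat z(k))$, where
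\begin{equation}\label{eq:rule}
\widehat z(k)\in
\begin{cases}
\argmin\{\|z\|:\ A\G_k(z)=y\},& k\ge m,\\[2pt]
\argmin\|A\G_k(z)-y\|,& k<m.
\end{cases}
\end{equation}
Ties are broken by any measurable rule.\footnote{For $k=n$ the feasible set is closed and contains $z^\star$. For $k<m$ a minimizer exists almost surely by Lemma~\ref{lem:far}. For $m\le k<n$, any output may be used when the problem is infeasible.} We write
\[
E(k)=\E_{A,z^\star}\|\widehat x(k)-x^\star\|^2,\qquad \tau_k^2=\sum_{i>k}\sigma_i^2,
\]
and call $E(n)/E(k)$ the \emph{gain} from tuning to dimension $k$. In the linear case, \cite{lh} shows that the gain is at most $1$. More precisely, using a bound from~\cite{hmt}, it shows that
\begin{equation}\label{eq:linear}
E(n)\le E(k)=\frac{m-1}{m-k-1}\,\tau_k^2\qquad\text{for }k\le m-2.
\end{equation}

\subsection{Main results}

The main theorem bounds the largest possible gain from both sides.

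\begin{theorem}[The largest gain from tuning]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for every $\Phi$ of distortion at most $\kappa$, every spectrum, and every $k\le m-3$,
\[
E(n)\le\kappa^5(C\kappa)^{\frac{2m}{m-k}}\,\tau_k^2\le\kappa^5(C\kappa)^{\frac{2m}{m-k}}\,E(k).
\]
\item[(b)] Fix $\alpha\in(0,1)$ and let $k=\lfloor\alpha m\rfloor$. There are $c_\alpha,\kappa_\alpha>0$ such that, for every $\kappa\ge\kappa_\alpha$ and all sufficiently large $m$, some spectrum and some $\Phi:\R^{5m}\to\R^{10m}$ of distortion at most $\kappa$ satisfy
\[
E(n)\ge c_\alpha\,\kappa^{\frac{2m}{m-k}}\,E(k).
\]
\end{enumerate}
\end{theorem}

Thus the ratio $m/(m-k)$, which enters \eqref{eq:linear} essentially as a factor, becomes an exponent for nonlinear generators. Neither $n$ nor $p$ appears in the upper bound.

The main difficulty in part (a) is to show that the nonlinear system $AG(z)=y$ has an exact solution of norm about $\sqrt m$. The obvious solution $z^\star$ has norm about $\sqrt n$.

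\begin{proposition}\label{prop:norm}
For every $\Phi$ of distortion at most $\kappa$, every spectrum, and every $t\ge0$, with probability at least $1-Ce^{-t}$,
\[
\|\widehat z(n)\|^2\le C\kappa^4\log(2\kappa)\,(m+t).
\]
\end{proposition}

The next statement allows a comparison with all other estimators.

\begin{proposition}\label{prop:bayes}
If $\Phi$ has distortion at most $\kappa$ and $n>3m$, then every estimator $\widetilde x(A,y)$ satisfies $\E\|\widetilde x-x^\star\|^2\ge c\,\kappa^{-2}\tau_{3m}^2$.
\end{proposition}

For example, let $\sigma_i=i^{-\beta}$ with $\beta>1/2$, and let $n\ge6m\ge36$. Taking $k=\lfloor m/2\rfloor$ in Theorem~\ref{thm:main}(a), we see that $E(n)$ and the Bayes risk are both of order $m^{1-2\beta}$, with constants depending only on $\beta$ and $\kappa$.

We next show that a gain occurs for ordinary generators as well. Consider the following \emph{spiked regime}. Fix $r\ge1$, $\sigma_1,\dots,\sigma_r$, $\tau>0$ and $\kappa$. Put $N=n-r$ and $\sigma_i=\tau/\sqrt N$ for $i>r$, and let $m\to\infty$ with $m/n\to0$. Write points of $\R^n$ as $(u,w)\in\R^r\times\R^N$, and put $\Sigma z^\star=(u^\star,w^\star)$. We make two assumptions on a sequence of maps $\Phi=\Phi_n$ of distortion at most $\kappa$.

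\begin{itemize}
\item[(A1)] There are matrices $B_n(u)$ and a continuous function $s:\R^r\to[1,\kappa]$ such that, for every sequence $\rho_n\to0$, uniformly for $u$ in bounded sets,
\[
\sup_{\|w\|\le\rho_n}\|\Phi(u,w)-\Phi(u,0)-B_n(u)w\|=o(\rho_n),\qquad \frac{\|B_n(u)\|_F}{\sqrt N}\to s(u).
\]
\item[(A2)] For all fixed $u$ and $u^\star$, the distance $\|\Phi(u^\star,w^\star)-\Phi(u,0)\|$ converges in probability to a number $D(u,u^\star)$.
\end{itemize}
Here $s(u)$ is the average expansion of the weak latent directions at $u$.

\begin{theorem}[Reversal of full-model optimality]\label{thm:limit}
In the spiked regime, assume (A1) and (A2), and let
\[
\mathcal M(u^\star)=\argmin_{u\in\R^r}\frac{D(u,u^\star)}{s(u)}.
\]
Then $E(r)\to\E\min_{u\in\R^r}D(u,u^\star)^2$, whereas
\[
\E\min_{u\in\mathcal M(u^\star)}D(u,u^\star)^2\le\liminf E(n)\le\limsup E(n)\le\E\max_{u\in\mathcal M(u^\star)}D(u,u^\star)^2 .
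\]
In particular, $\liminf E(n)\ge\lim E(r)$. The inequality is strict if, with positive probability, no minimizer of $D(\cdot,u^\star)$ belongs to $\mathcal M(u^\star)$.
\end{theorem}

In the limit, the truncated model minimizes the error, while the full model minimizes the error divided by the local expansion. Random ReLU networks satisfy the condition for strictness.

\begin{theorem}[Random ReLU networks]\label{thm:relu}
Fix a depth $L\ge1$ and a bias $b>0$. Let $n_0=n$ and $n_l/n_{l-1}\to\infty$ for $1\le l\le L$. Let
\[
\Phi=8^L f_L\circ\dots\circ f_1,\qquad f_l(x)=n_l^{-1/2}\relu(W_lx+b\mathbf 1),
\]
where the $W_l\in\R^{n_l\times n_{l-1}}$ have i.i.d.\ $\mathcal N(0,1)$ entries. In the spiked regime there is a constant $\gamma>0$ such that, with probability tending to one over the weights,
\[
E(n)\ge(1+\gamma)E(r).
\]
\end{theorem}

Finally, near the measurement threshold, any amount of nonlinearity permits an unbounded gain.

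\begin{theorem}[Arbitrarily weak nonlinearity]\label{thm:weak}
For every $\kappa>1$ there is $c_\kappa>0$ with the following property. If $k$ is even and $2\le m-k\le c_\kappa m$, then some spectrum and some bijective ReLU network $\Phi:\R^{5m}\to\R^{5m}$ of distortion at most $\kappa$ satisfy
\[
E(n)\ge c_\kappa\,\E\|x^\star\|^2,\qquad E(k)\le\frac{m-k}{c_\kappa m}\,\E\|x^\star\|^2 .
\]
\end{theorem}

When $m-k=o(m)$, the relative error of this truncated prior tends to zero, and that of the full prior does not.

\subsection{Discussion}

For a linear generator, $\widehat x(n)$ is the posterior mean, so no estimator can improve on it. Theorem~\ref{thm:limit} can be read as describing how this property fails. In the linearized model at $u$, the weak coordinates act on $y$ like noise of variance $\tau^2s(u)^2$. Integrating them out would add a term $m\log s(u)$ to the negative log-posterior. Optimizing over them omits this term, so the estimate is drawn toward regions of large expansion. This is an incidental-parameter effect of the kind found by Neyman and Scott~\cite{ns}. It is well known that latent MAP estimation ignores a Jacobian factor; see~\cite{asim,gat}. What is new here is the effect on the reconstruction error, and its removal by truncation. When $s$ is constant, Theorem~\ref{thm:limit} gives no gain, even if $\Phi$ is nonlinear.

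The proof of Theorem~\ref{thm:main}(a) first bounds the norm of the interpolant and then controls all interpolants of that norm. Koehler et al.~\cite{kzss} use this plan for linear regression, where convexity provides the norm bound. Our second step is a covering argument in the spirit of~\cite{bora}. For the first step, convexity is not available. The Dvoretzky--Milman theorem~\cite{versh} places a ball inside the convex hull of a random image, whereas we need a ball inside the image itself. Montanari and Subag~\cite{ms} study the solvability of random equations given by rotation-invariant Gaussian fields, but our fields have no symmetry. Lemma~\ref{lem:cover} fills this gap.

The results have some limitations. They concern global minimizers of \eqref{eq:rule} and make no claim about algorithms. We do not close the gap of $\kappa^5$ in Theorem~\ref{thm:main}. Theorem~\ref{thm:relu} does not cover networks without biases, and its constant $\gamma$ may be small.

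\subsection{Organization of the paper}

Section~\ref{sec:main} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:norm}. Section~\ref{sec:tun} proves Theorems~\ref{thm:limit}, \ref{thm:relu} and~\ref{thm:weak}. Appendix~\ref{app:aux} proves Proposition~\ref{prop:bayes} and a lemma about planar maps. Appendix~\ref{app:gauss} states the Gaussian estimates (G1)--(G5) that are used throughout.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The closed unit ball of $\R^N$ is $\B^N$. The letter $g$ denotes a standard Gaussian vector, and $\omega(T)=\E\sup_{x\in T}\langle g,x\rangle$ is the Gaussian width. The vectors $z_{\le k}$ and $z_{>k}$ consist of the first $k$ coordinates of $z$ and of the remaining ones. Likewise, $M_{\le k}$ and $M_{>k}$ are the two blocks of columns of a matrix $M$. Constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

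\section{Proof of the main theorem}\label{sec:main}

The upper bound combines Proposition~\ref{prop:norm} with a lemma stating that approximate solutions of small latent norm lie near $x^\star$. We first deduce the upper bound from these two statements, then prove them, and finally construct the example for the lower bound.

\subsection{Proof of the upper bound}

For $k<m$ and $z\in\R^n$, define
\[
\Delta_k(z)=\Big(\sigma_{k+1}+\frac{\tau_k}{\sqrt m}\Big)\|z_{>k}\|+\frac{\|A(G(z)-x^\star)\|}{\kappa\sqrt m}.
\]

\begin{lemma}\label{lem:far}
There is an absolute constant $C_0$ such that the following hold for $k<m$.
\begin{enumerate}
\item[(i)] For fixed $z^\star$ and $\delta,t>0$,
\[
\PP_A\big(\exists z:\ \Delta_k(z)\le\delta,\ \|G(z)-x^\star\|\ge t\big)\le(C_0\kappa)^m(\delta/t)^{m-k}.
\]
\item[(ii)] If $k\le m-3$, then for every random vector $z$ and every $a\ge1$,
\[
\PP\Big(\|G(z)-x^\star\|>a\,(C_0\kappa)^{\frac m{m-k}}\|\Delta_k(z)\|_{L^9}\Big)\le2a^{-9/4}.
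\]
\item[(iii)] The estimator $\widehat z(k)$ exists almost surely, and $\|\Delta_k(\widehat z(k),0)\|_{L^9}\le C\tau_k$.
\end{enumerate}
\end{lemma}

Since $9/4>2$, part (ii) gives both a bound on the expected squared error and uniform integrability of the normalized squared error.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The left inequality in \eqref{eq:bilip} gives $E(k)\ge\tau_k^2$, so only the first inequality needs proof. Put $d=m-k$ and $\ell=k+\lfloor d^2/(4m)\rfloor$. Then $m-\ell\ge d(1-\frac d{4m})\ge\frac{3d}4$, and hence
\[
m-\ell\ge3,\qquad\frac m{m-\ell}\le\frac md+\frac13,\qquad
\sigma_{\ell+1}^2\le\frac{\tau_k^2}{\ell-k+1}\le\frac{4m\tau_k^2}{d^2}.
\]
As $\widehat z(n)$ fits the measurements exactly, $\Delta_\ell(\widehat z(n))\le3\sqrt m\,\tau_k\|\widehat z(n)\|/d$. Proposition~\ref{prop:norm} therefore gives
\[
\|\Delta_\ell(\widehat z(n))\|_{L^9}^2\le C\kappa^4\log(2\kappa)\,(m/d)^2\,\tau_k^2 .
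\]
By Lemma~\ref{lem:far}(ii), applied with $\ell$ in place of $k$,
\[
E(n)\le C\kappa^4\log(2\kappa)\,(m/d)^2\,(C_0\kappa)^{2m/d+2/3}\,\tau_k^2 .
\]
The claim follows from $\log(2\kappa)\le C\kappa^{1/3}$ and $m/d\le e^{m/d}$.
\end{proof}

\subsection{A covering lemma for the underdetermined system}

We use a standard consequence of Brouwer's theorem. If $h:\B^m\to\R^m$ is continuous and $a>0$, then
\begin{equation}\label{eq:brouwer}
\langle\theta,h(\theta)\rangle\ge a\ \text{ whenever }\|\theta\|=1
\qquad\Longrightarrow\qquad h(\B^m)\supset a\B^m .
\end{equation}

\begin{lemma}\label{lem:cover}
Let $F:\R^N\to\R^p$ have distortion at most $\kappa$, let $N\ge C\kappa^4m$, and let $\rho>0$. With probability at least $1-Ce^{-cN/\kappa^4}$, there is an affine map $\psi:\B^m\to\rho\B^N$ such that
\[
\big\langle\theta,\ A\big(F(\psi(\theta))-F(0)\big)\big\rangle\ge\frac{\rho\sqrt N}{16\kappa}\qquad\text{whenever }\|\theta\|=1 .
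\]
In particular, $AF(\rho\B^N)$ contains the ball of radius $\rho\sqrt N/(16\kappa)$ about $AF(0)$.
\end{lemma}

\begin{proof}
Replacing $F$ by $\lambda^{-1}F(\lambda\,\cdot)$ for a suitable $\lambda$, we may assume $\rho=4\kappa\sqrt N$. The required lower bound is then $N/4$.

\emph{Step 1: a large averaged derivative.} The smooth map $\bar F(x)=\E F(x+g)$ satisfies $\|\bar F(x)-F(x)\|\le\kappa\sqrt N$. By Kirszbraun's theorem, $F^{-1}$ extends to a $1$-Lipschitz map $\Psi:\R^p\to\R^N$. The Lipschitz vector field $V=\Psi\circ\bar F$ then satisfies $\|V(x)-x\|\le\kappa\sqrt N$.

On the sphere of radius $R=2\kappa\sqrt N$, the outward component of $V$ is at least $R/2$. By the divergence theorem, the mean of $\operatorname{div}V$ over $R\B^N$ is at least $N/2$. Choose $x_0\in R\B^N$ at which $V$ is differentiable and $\Tr DV(x_0)\ge N/2$, and put
\[
J=D\bar F(x_0)=\E\,[F(x_0+g)g^\top].
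\]
Since $\Psi$ is $1$-Lipschitz, $\|DV(x_0)h\|\le\|Jh\|$ for all $h$. Hence $\|J\|_*\ge\|DV(x_0)\|_*\ge N/2$. Note that $p\ge N$ by \eqref{eq:bilip}. The polar decomposition of $J$ therefore gives $O\in\R^{p\times N}$ with orthonormal columns and $\Tr(O^\top J)\ge N/2$. Neither $x_0$ nor $O$ depends on $A$.

\emph{Step 2: the affine map.} Let $B=AO$. This is a standard Gaussian $m\times N$ matrix, independent of $A(I-OO^\top)$. By (G3), we may work on the event $\|B\|\le2\sqrt N$. Then $\psi(\theta)=x_0+B^\top\theta$ maps $\B^m$ into $\rho\B^N$. Put
\[
f(h)=F(x_0+h)-F(x_0),\qquad Q(h)=\langle h,O^\top f(h)\rangle .
\]
The inner product in the lemma equals
\begin{equation}\label{eq:three}
Q(B^\top\theta)+\langle\theta,A(I-OO^\top)f(B^\top\theta)\rangle+\langle\theta,A(F(x_0)-F(0))\rangle .
\end{equation}

\emph{Step 3: the first term.} For a fixed unit vector $\theta$, the vector $B^\top\theta$ is standard Gaussian. We have $\E Q(g)=\Tr(O^\top J)\ge N/2$, and $\|\nabla Q(h)\|\le2\kappa\|h\|$ almost everywhere. By (G4), with $\lambda=1/(320\kappa^2)$,
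\[
\E e^{-\lambda(Q(g)-\E Q(g))}\le\E e^{5\lambda^2\kappa^2\|g\|^2}\le e^{10\lambda^2\kappa^2N}.
\]
Markov's inequality gives $\PP(Q(g)<7N/16)\le e^{-cN/\kappa^2}$.

When $\|B\|\le2\sqrt N$, the map $\theta\mapsto Q(B^\top\theta)$ is $8\kappa N$-Lipschitz on $\B^m$. Take a union bound over a $1/(128\kappa)$-net of the sphere with at most $(C\kappa)^m$ points. Since $N\ge C\kappa^4m$, we obtain $Q(B^\top\theta)\ge3N/8$ for all unit $\theta$, except with probability $Ce^{-cN/\kappa^2}$.

\emph{Step 4: the other terms.} Condition on $B$. By (G1), the set $(I-OO^\top)f(B^\top\B^m)$ has width at most $2\kappa\sqrt{Nm}$, and it lies in $2\kappa\sqrt N\,\B^p$. Also $\|F(x_0)-F(0)\|\le2\kappa^2\sqrt N$. By (G2), with probability at least $1-2e^{-t^2/2}$, the last two terms of \eqref{eq:three} have total absolute value at most $6\kappa^2\sqrt N(\sqrt m+t)$ for all $\theta$. For $t=c\sqrt N/\kappa^2$ this is at most $N/8$.

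Thus \eqref{eq:three} is at least $N/4$. The last assertion follows from \eqref{eq:brouwer}.
\end{proof}

\subsection{The latent norm of the full-model estimator}

We keep the leading coordinates of $z^\star$, discard the others, and repair the measurements with small moves in blocks of the discarded coordinates. Using many blocks avoids a loss of $\log n$.

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Let $N=\lceil C_1\kappa^4(m+t)\rceil$, with $C_1$ large. With probability at least $1-e^{-t}$, the first $\min(n,2N)$ coordinates of $z^\star$ have squared norm at most $8N$. If $n\le2N$ we are done, since $z^\star$ is feasible. Assume $n>2N$, and let $v_0=\Sigma(z^\star_{\le2N},0)$.

\emph{Step 1: choice of blocks.} Put $N_j=2^jN$. For $j\ge0$ with $2N_j\le n$, let
\[
I_j=\{N_j+1,\dots,2N_j\},\qquad e_j=N_j\sigma_{2N_j}^2 .
\]
Monotonicity of the spectrum gives $\tau_{2N}^2\le2\sum_je_j$.

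Call $j$ a \emph{record} if $2^je_j\ge2^ie_i$ for all $i<j$. Any other $j$ satisfies $e_j\le2^{i-j}e_i$, where $i$ is the last record before $j$. Hence the records carry at least half of $\sum_je_j$. Let $q=\lceil C_2\log(2\kappa)\rceil$. Among the residue classes modulo $q$, there is one whose set of records $\mathcal J$ satisfies
\[
S:=\sum_{j\in\mathcal J}e_j\ge\frac1{2q}\sum_je_j .
\]
By Gaussian concentration, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:resid}
\|y-A\Phi(v_0)\|\le\kappa\big(\tau_{2N}+\sigma_{2N}\sqrt{2t}\big)\big(\sqrt m+\sqrt{2t}\big)\le C_3\kappa\sqrt{qS(m+t)} .
\end{equation}
Here we used $t\sigma_{2N}^2\le e_0$. Define
\[
\lambda=32C_3\kappa^2\sqrt{q(m+t)/S},\qquad\rho_j=\lambda e_j/\sqrt{N_j}.
\]
For $j\in\mathcal J$, let $U_j$ be the centered ball of radius $\rho_j$ in the coordinates $I_j$. Let $U_{<j}$ be the Minkowski sum of the $U_i$ over $i\in\mathcal J$, $i<j$.

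\emph{Step 2: each block works from every earlier position.} Condition on $z^\star$ and fix $j\in\mathcal J$. We claim that, with probability at least $1-Ce^{-cN_j/\kappa^4}$,
\begin{equation}\label{eq:step}
A\Phi(v+U_j)\supset A\Phi(v)+\frac{\lambda e_j}{32\kappa}\B^m\qquad\text{for all }v\in v_0+U_{<j}.
\end{equation}
Let $\varepsilon=c_1\kappa^{-4}$. Since $j$ is a record, $\rho_i/\rho_j\le2^{3(j-i)/2}$ for $i<j$. Adding together $2^{i-j}\varepsilon\rho_j$-nets of the sets $U_i$ gives an $\varepsilon\rho_j$-net $\mathcal V$ of $v_0+U_{<j}$ with
\begin{equation}\label{eq:entropy}
\log|\mathcal V|\le N_j\sum_{l\ge q}2^{-l}\log(3\cdot8^l/\varepsilon)\le CN_j2^{-q}\big(q+\log(1/\varepsilon)\big).
\end{equation}

Fix $v'\in\mathcal V$. Apply Lemma~\ref{lem:cover} to $\Phi(v'+\cdot)$ on the coordinates $I_j$, with radius $\rho_j$. It gives a map $\psi:\B^m\to U_j$ with lower bound $\lambda e_j/(16\kappa)$. Next, consider
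\[
f(h,w)=\Phi(v'+h+w)-\Phi(v'+w),
\]
where $w\in U_j$, and $h$ is supported on the first $N_j$ coordinates with $\|h\|\le\varepsilon\rho_j$. This map is $2\kappa$-Lipschitz and bounded by $\kappa\varepsilon\rho_j$. By (G5), except with probability $e^{-2N_j}$,
\[
\sup\|Af\|\le C\sqrt\varepsilon\,\kappa\rho_j\sqrt{N_j}\le\frac{\lambda e_j}{64\kappa},
\]
provided $c_1$ is small. For $v=v'+h$ and every unit $\theta$, it follows that
\[
\big\langle\theta,A\big(\Phi(v+\psi(\theta))-\Phi(v)\big)\big\rangle\ge\Big(\frac1{16}-\frac2{64}\Big)\frac{\lambda e_j}{\kappa}=\frac{\lambda e_j}{32\kappa}.
\]
By \eqref{eq:brouwer}, the inclusion \eqref{eq:step} holds for all such $v$. The failure probability for one $v'$ is at most $Ce^{-cN_j/\kappa^4}$. For $C_2$ large, \eqref{eq:entropy} is at most $cN_j/(2\kappa^4)$, and a union bound proves the claim.

\emph{Step 3: conclusion.} For $C_1$ large, the failure probabilities over $j\in\mathcal J$ sum to at most $Ce^{-t}$. Applying \eqref{eq:step} in increasing order of $j$ gives
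\[
A\Phi\Big(v_0+\sum_{j\in\mathcal J}U_j\Big)\supset A\Phi(v_0)+\frac{\lambda S}{32\kappa}\B^m .
\]
By \eqref{eq:resid} and the choice of $\lambda$, the right side contains $y$. The resulting feasible latent vector has squared norm at most
\[
8N+\sum_{j\in\mathcal J}\frac{\rho_j^2}{\sigma_{2N_j}^2}=8N+\lambda^2S\le C\kappa^4\log(2\kappa)(m+t).\qedhere
\]
\end{proof}

\subsection{Exclusion of distant solutions}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
We first treat one small set. Suppose that $T$ has diameter at most $\beta$ and width at most $\beta\sqrt m$, and contains a point $x_0$ with $\|x_0\|\ge t$. We claim that
\begin{equation}\label{eq:hit}
\PP\big(\exists x\in T:\ \|Ax\|\le\beta\sqrt m\big)\le(C\beta/t)^m .
\end{equation}
We may assume $t\ge2\beta$. Let $\theta=x_0/\|x_0\|$ and $A'=A(I-\theta\theta^\top)$. For $x\in T$,
\[
Ax=\langle\theta,x\rangle A\theta+A'(x-x_0),\qquad\langle\theta,x\rangle\ge t/2 .
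\]
So the event in \eqref{eq:hit} implies $\|A\theta\|\le2(\beta\sqrt m+Y)/t$, where $Y=\sup_{x\in T}\|A'(x-x_0)\|$ is independent of $A\theta$. Now $\PP(\|A\theta\|\le a)\le(Ca/\sqrt m)^m$ for all $a>0$, and $\E Y^m\le(C\beta\sqrt m)^m$ by (G2). This proves \eqref{eq:hit}.

(i) We may assume $t\ge\delta$. Consider first the vectors $z$ with $\Delta_k(z)\le\delta$ and $t\le\|G(z)-x^\star\|\le2t$. By \eqref{eq:bilip}, $(\Sigma z)_{\le k}$ lies in a fixed ball of radius $2t$. Cover this ball by at most $(5t/\delta)^k$ balls of radius $\delta$. By the definition of $\Delta_k$, the vector $(\Sigma z)_{>k}$ lies in a fixed ellipsoid of diameter at most $2\delta$ and width at most $\delta\sqrt m$.

Each product $U$ of a covering ball with this ellipsoid has diameter at most $4\delta$ and width at most $2\delta\sqrt m$. Discard those $U$ for which $\Phi(U)$ has no point at distance at least $t$ from $x^\star$. By (G1), the estimate \eqref{eq:hit} applies to each remaining set $T=\Phi(U)-x^\star$, with $\beta=4\kappa\delta$. Hence the probability that such a $z$ exists is at most
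\[
(5t/\delta)^k(C\kappa\delta/t)^m\le(C\kappa)^m(\delta/t)^{m-k}.
\]
Summing this bound over $t,2t,4t,\dots$ proves (i).

(ii) Take $\delta=a^{1/4}\|\Delta_k(z)\|_{L^9}$, so that $\PP(\Delta_k(z)>\delta)\le a^{-9/4}$. With $t$ equal to the threshold in (ii), the bound in (i) equals $a^{-3(m-k)/4}\le a^{-9/4}$.

(iii) Letting $t\to\infty$ in (i) for each integer $\delta$ shows that, almost surely, all sublevel sets of $\|A\G_k(\cdot)-y\|$ are bounded. So a minimizer exists. Its residual is at most $\|A(\G_k(z^\star_{\le k})-x^\star)\|$, which has $L^9$ norm at most $C\kappa\tau_k\sqrt m$.
\end{proof}

\subsection{Proof of the lower bound}

The example is linear near typical signals and has exponentially many bumps near the latent origin. The full model finds an exact solution on one of the bumps, while the truncated model finds no good fit on any of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
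In this proof, constants may depend on $\alpha$. We fix a large $\kappa$ and let $m\to\infty$. Put $n=5m$, $d=m-k$, $\lambda=\kappa/44$, and
\[
\varepsilon=C_1\lambda^{-k/d},\qquad\tau=C_2\varepsilon/\lambda=C_1C_2\lambda^{-m/d}.
\]
The constants $C_1,C_2$ are chosen below, independently of $\kappa$. For large $\kappa$ we have $\lambda\ge12$ and $\varepsilon,\tau\le1/4$. Let $\sigma_i=1/\sqrt k$ for $i\le k$ and $\sigma_i=\tau/\sqrt{n-k}$ for $i>k$. Write $\Sigma z^\star=(u^\star,w^\star)\in\R^k\times\R^{n-k}$.

\emph{The generator.} Choose at least $(\lambda/16)^k$ points $v_i\in\frac14\B^k\times\{0\}$ with pairwise distances at least $4/\lambda$. Let the vectors $b_i$ be independent and uniform on $40\B^n$. With $\chi(a)=\min\{1,(2-a)_+\}$, define
\[
H(v)=\sum_i\chi(\lambda\|v-v_i\|)\big(b_i+\lambda(v-v_i)\big),\qquad\Phi(v)=(v,H(v)).
\]
The summands are $43\lambda$-Lipschitz and their supports have disjoint interiors. So $\Phi$ has distortion at most $\kappa$. Also $H(v)=0$ for $\|v\|\ge1/2$. Write $A=[A',A'']$ with two $m\times n$ blocks, and put $B=A'/\lambda+A''$. Then
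\begin{equation}\label{eq:bump}
A\Phi(v_i+\xi/\lambda)=A'v_i+A''b_i+B\xi\qquad\text{for }\|\xi\|\le1 .
\end{equation}
By (G3), the following hold with probability tending to one, and we work on this event:
\begin{itemize}
\item $0.9\le\|u^\star\|\le1.1$ and $\|w^\star\|\le2\tau$;
\item all singular values of $A'$ and $A''$ lie in $[\sqrt m,4\sqrt m]$;
\item all singular values of $A'_{\le k}$, $B_{\le k}$ and $B_{>k}$ are at least $c\sqrt m$.
\end{itemize}
In particular $y=A'(u^\star,w^\star)$, which does not depend on the $b_i$.

\emph{The full model.} Condition on $A$ and $z^\star$, and let $\Xi=\frac12\B^k\times\varepsilon\B^{n-k}$. The set $B\Xi$ contains the orthogonal product of a $k$-dimensional ball of radius $c\sqrt m$ and a $d$-dimensional ball of radius $c\varepsilon\sqrt m$. Hence $\vol(B\Xi)\ge c^m\varepsilon^d$. Moreover, $y-A'v_i-B\Xi\subset20\sqrt m\,\B^m$.

At points of norm at most $20$, the projection of $b_i$ onto the row space of $A''$ has density at least
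\[
\frac{(3/4)^{2m}\vol(\B^{n-m})}{40^m\vol(\B^n)}\ge\frac{c^m}{\vol(\B^m)}\ge(c\sqrt m)^m .
\]
So $A''b_i$ has density at least $c^m$ on $20\sqrt m\,\B^m$. The events $\{A''b_i\in y-A'v_i-B\Xi\}$ are therefore independent, each of probability at least $c^m\varepsilon^d$. Their probabilities sum to at least $(\lambda/16)^kc^m\varepsilon^d=16^{-k}c^mC_1^d$, which exceeds $2^m$ for $C_1$ large.

With probability tending to one, some such event occurs. By \eqref{eq:bump}, there is then a feasible latent vector of squared norm at most
\[
\frac k9+\frac{n\varepsilon^2}{\lambda^2\tau^2}\le\frac k4,
\]
provided $C_2$ is large. In this case $\|(\Sigma\widehat z(n))_{\le k}\|\le1/2$, so $\|\widehat x(n)-x^\star\|\ge0.4$. By averaging, we can fix the $b_i$ so that $E(n)\ge0.1$.

\emph{The truncated model.} Comparison with the point $(u^\star,0)$ shows that the residual of $\widehat z(k)$ is at most $8\tau\sqrt m$. By Lemma~\ref{lem:far}(i), the probability that some point in the range of $\G_k$ has such a residual and error at least $0.4$ is at most
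\[
(C_0\kappa)^m(20\tau/\kappa)^d\le C^m\kappa^{-d}.
\]
This tends to zero when $\kappa$ is large.

Otherwise $\widehat x(k)=\Phi(\widehat u,0)$ with $\|\widehat u\|>1/2$, so $H(\widehat u,0)=0$. Then $\|A'_{\le k}(\widehat u-u^\star)\|\le16\tau\sqrt m$, and the error is at most $C\tau$. By Lemma~\ref{lem:far}(ii) and (iii), $\|\widehat x(k)-x^\star\|^2/\tau^2$ is uniformly integrable as $m\to\infty$. Hence $E(k)\le C\tau^2\le C\kappa^{-2m/d}$ for large $m$, which completes the proof.
\end{proof}

\section{Proofs of the tunability results}\label{sec:tun}

\subsection{The limit in the spiked regime}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $D(u)=D(u,u^\star)$ and $\Sigma\widehat z(n)=(\widehat u,\widehat w)$. By \eqref{eq:bilip}, $D$ is $\kappa$-Lipschitz and
\begin{equation}\label{eq:D}
\|u-u^\star\|^2+\tau^2\le D(u)^2\le\kappa^2\big(\|u-u^\star\|^2+\tau^2\big).
\end{equation}
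So $D$ and $D/s$ are continuous and coercive, and $\min(D/s)\le\kappa\tau$.

We have $\Delta_r(\widehat z(n))\le2\tau\|\widehat z(n)\|/\sqrt m$ for large $n$. By Proposition~\ref{prop:norm} and Lemma~\ref{lem:far}, the squared errors of both $\widehat x(n)$ and $\widehat x(r)$ are uniformly integrable. It therefore suffices to argue in probability.

The same bounds show that the $u$-components of both estimates are tight. So is $\sqrt{N/m}\,\|\widehat w\|\le\tau\|\widehat z(n)\|/\sqrt m$. Fix a large $K>\kappa\tau$. Outside an event of arbitrarily small probability, both $u$-components and all minimizers of $D$ and $D/s$ lie in $K\B^r$, and
\[
\|\widehat w\|\le\rho:=K\sqrt{m/N}\to0 .
\]
Below, $o(1)$ denotes a term that tends to zero in probability, uniformly in the stated variables.

\emph{The truncated model.} For $u\in K\B^r$,
\begin{equation}\label{eq:unif}
\|x^\star-\Phi(u,0)\|=D(u)+o(1),\qquad\|y-A\Phi(u,0)\|=\sqrt m\,(D(u)+o(1)).
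\end{equation}
For fixed $u$, this follows from (A2) and the law of large numbers. Uniformity follows from a finite net, since by (G1) and (G2) the map $u\mapsto A\Phi(u,0)$ oscillates by at most $C\kappa\varepsilon\sqrt m$ on a given ball of radius $\varepsilon$, with probability tending to one. By \eqref{eq:unif}, $\|\widehat x(r)-x^\star\|=\min D+o(1)$.

\emph{The full model.} Let $\mathcal V$ be a $\rho^2$-net of $K\B^r$ with $O(N^r)$ points. By (A1) and \eqref{eq:bilip}, $\|B_n(u')\|\le2\kappa$ for $u'\in\mathcal V$ and large $n$. By (G3) and a union bound, all $m$ singular values of $AB_n(u')$ equal $\sqrt N(s(u')+o(1))$.

For $u'\in\mathcal V$, $\|u-u'\|\le\rho^2$ and $\|w\|\le\rho$, put
\[
R_{u'}(u,w)=\Phi(u,w)-\Phi(u',0)-B_n(u')w .
\]
This map is $3\kappa$-Lipschitz, and its values are $o(\rho)$ by (A1). By (G5) and a union bound, $\|AR_{u'}\|=o(\rho\sqrt n)=o(\sqrt m)$ uniformly. The equation $A\Phi(u,w)=y$ reads
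\begin{equation}\label{eq:fixed}
AB_n(u')\,w=y-A\Phi(u',0)-AR_{u'}(u,w),
\end{equation}
and by \eqref{eq:unif} its right side has norm $\sqrt m(D(u')+o(1))$. Taking $u'$ nearest to $\widehat u$ gives
\begin{equation}\label{eq:lowerw}
\|\widehat w\|\ge\sqrt{m/N}\,\big(D(\widehat u)/s(\widehat u)-o(1)\big).
\end{equation}

Conversely, take $u'\in\mathcal V$ nearest to a minimizer of $D/s$. The continuous map
\[
w\mapsto(AB_n(u'))^\dagger\big(y-A\Phi(u',0)-AR_{u'}(u',w)\big)
\]
sends $\rho\B^N$ into the ball of radius $\sqrt{m/N}(\min(D/s)+o(1))\le\rho$. By Brouwer's theorem it has a fixed point. This point solves \eqref{eq:fixed} with $u=u'$, because $AB_n(u')$ has full row rank.

For $u\in K\B^r$, the squared latent norm of $(u,w)$ is $N\|w\|^2/\tau^2+O(1)$. Since $m\to\infty$, the minimality of $\widehat z(n)$ and \eqref{eq:lowerw} give
\[
D(\widehat u)/s(\widehat u)\le\min(D/s)+o(1).
\]
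Hence the distance from $\widehat u$ to $\mathcal M(u^\star)$ tends to zero in probability. Finally, $\|\widehat x(n)-x^\star\|=D(\widehat u)+o(1)$ by \eqref{eq:unif} and $\|\widehat w\|\le\rho$.
\end{proof}

\subsection{Random ReLU networks}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Consider one layer $f(x)=p^{-1/2}\relu(Wx+b\mathbf 1)$, with $W\in\R^{p\times q}$ and $p/q\to\infty$. With probability tending to one, $\|W\|\le2\sqrt p$ and the following hold.
\begin{itemize}
\item[(W1)] The empirical distribution of the rows of $W$ is within $o(1)$ of the Gaussian measure, uniformly over Boolean combinations of at most $20$ half-spaces.
\item[(W2)] Every submatrix of $j$ rows has squared norm at most $C(q+j\log(ep/j))$.
\end{itemize}
Here (W1) is the uniform law of large numbers for a class of VC dimension $O(q)$~\cite{versh}, and (W2) follows from (G3) by a union bound. Fix any sequence of weights with these properties in every layer. We verify the hypotheses of Theorem~\ref{thm:limit}, with functions $s$ and $D$ that do not depend on the sequence.

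\emph{Distortion.} Let $\|x\|\ge\|x'\|$, $h=x-x'$ and $\bar x=(x+x')/2$, so that $\langle\bar x,h\rangle\ge0$. The set
\[
\{g:\ \langle g,\bar x\rangle\ge0,\ \langle g,h\rangle\ge\|h\|\}
\]
has Gaussian measure at least $\frac12\PP(g_1\ge1)>\frac1{16}$. For each row in this set, the two ReLU outputs differ by at least $\|h\|/2$. By (W1), $\|h\|/8\le\|f(x)-f(x')\|\le2\|h\|$. So $\Phi$ has distortion at most $16^L$.

\emph{Linearization.} Let $J(x)=p^{-1/2}\diag(\mathbf 1_{Wx+b\mathbf 1>0})W$, and let $\|h\|\le\rho\to0$. A row $g$ contributes at most $\langle g,h\rangle^2/p$ to $\|f(x+h)-f(x)-J(x)h\|^2$. It contributes nothing unless
\begin{equation}\label{eq:slab}
|\langle g,x\rangle+b|\le\sqrt\rho\qquad\text{or}\qquad|\langle g,h\rangle|>\sqrt\rho .
\end{equation}
Every centered normal density is at most $1/|a|$ at the point $a$. Since $b>0$, the set \eqref{eq:slab} therefore has Gaussian measure $o(1)$, uniformly in $x$ and $h$. By (W1) it contains $o(p)$ rows. By (W2) the remainder is $o(\rho)$, uniformly in $x$.

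\emph{Second moments.} The quantities $\|J(x)x'\|^2$, $\|f(x)\|^2$ and $\|f(x)-f(x')\|^2$ are averages over the rows. Each is within $o(1)$ of its Gaussian expectation, uniformly for bounded $x,x'$. Indeed, after the summands are truncated at a level $T$, this follows by integrating (W1) over their level sets. Only $O(p/T)$ summands exceed $T$, and by (W2) their contribution is negligible as $T\to\infty$.

Define $P(a)=\PP(ag_1+b>0)$ and $\nu(a)=(\E\relu(ag_1+b)^2)^{1/2}$. The previous paragraph gives
\[
\|f(x)\|=\nu(\|x\|)+o(1),\qquad J(x)^\top J(x)=P(\|x\|)I+M(x)+o(1)
\]
in operator norm, where $M(x)$ has rank at most one and norm at most one. Composing the layers proves (A1), with
\[
s(u)^2=64^L\prod_{l=0}^{L-1}P\big(\nu^{\circ l}(\|u\|)\big).
\]
For $a>0$ we have $P'(a)<0$ and $(\nu^2)'(a)=2aP(a)>0$. Hence $\nabla s(u)\ne0$ for every $u\ne0$.

\emph{The limiting distance.} For a separable Hilbert space with an isonormal Gaussian process $\mathsf g$, define $f_\infty(x)=\relu(\mathsf g(x)+b)\in L^2$. This map is Fr\'echet differentiable, by the estimate for \eqref{eq:slab} and the Cauchy--Schwarz inequality. Let $\Phi_\infty$ be $8^L$ times the composition of $L$ such maps, starting from $\R^{r+1}$. The convergence of second moments, applied layer by layer, proves (A2) with
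\[
D(u,u^\star)=\|\Phi_\infty(u^\star,\tau)-\Phi_\infty(u,0)\| .
\]
This function is positive by \eqref{eq:D}, and so it is differentiable in $u$.

A common minimizer of $D$ and $D/s$ must satisfy $\nabla s(u)=0$ or $u=0$, and hence must be $0$. By \eqref{eq:D}, the point $0$ does not minimize $D$ when $\|u^\star\|>16^L\tau$. This event has positive probability, so the inequality in Theorem~\ref{thm:limit} is strict. The resulting gap is the same for all admissible sequences of weights, which proves the theorem.
\end{proof}

\subsection{Unbounded gain near the measurement threshold}

The construction uses a planar map for which adding noise to the output lowers the expected latent norm. Its existence is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:planar}
For every $\varepsilon\in(0,1/8)$ there are $t\in(0,1]$ and a piecewise linear bijection $\psi:\R^2\to\R^2$ with finitely many pieces such that $\psi-\mathrm{id}$ is $4\varepsilon$-Lipschitz and
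\[
\E\|\psi(\psi^{-1}(Z)+t\xi)\|^2<\E\|Z\|^2
\]
for independent $Z,\xi\sim\mathcal N(0,I_2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Choose $\varepsilon$ with $(1+4\varepsilon)/(1-4\varepsilon)\le\kappa$, and take $\psi$ and $t$ from Lemma~\ref{lem:planar}. Let $\Psi:\R^k\to\R^k$ apply $\psi$ to each pair of coordinates. Put $n=5m$ and $\Phi(u,w)=(\Psi^{-1}(u),w)$. A constant multiple of $\Phi$ satisfies \eqref{eq:bilip}, and rescaling does not affect the claim. Every continuous piecewise linear map with finitely many pieces is a ReLU network~\cite{abmm}, so $\Phi$ is one.

Put $d=m-k$ and $\tau=Kd/\sqrt k$. Let $\sigma_i=1$ for $i\le k$ and $\sigma_i=\tau/\sqrt{n-k}$ for $i>k$. We will choose $K$ large and then $c_\kappa$ small, both depending only on $\kappa$. Then $m\ge2/c_\kappa$ is large, the spectrum is decreasing, and $\E\|x^\star\|^2$ is of order $k$.

\emph{The truncated model.} The range of $\G_k$ is $\R^k\times\{0\}$, so $\widehat x(k)$ is an ordinary least squares estimate. Its error does not depend on $x^\star_{\le k}$. The formula in \eqref{eq:linear} therefore applies, and
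\begin{equation}\label{eq:ols}
E(k)=\frac{m-1}{d-1}\tau^2\le4K^2d,\qquad\E\|y-A\widehat x(k)\|^2=d\tau^2 .
\end{equation}

\emph{A poorly measured direction.} Regress the first column of $A_{\le k}$ on the other $k-1$ columns. The squared residual is $\chi^2_{d+1}$. The squared norm of the coefficient vector is distributed as a ratio $\chi^2_{k-1}/\chi^2_{d+2}$ of independent variables. So with probability at least $0.9$, the least singular value of $A_{\le k}$ is at most $Cd/\sqrt k$.

Multiply the corresponding right singular vector by an independent random sign and an independent $\chi_k$ variable. By rotation invariance, the result $\xi$ is standard Gaussian in $\R^k$, and it is independent of $z^\star$.

\emph{The full model.} Let $a=\widehat x(k)_{\le k}+t\xi$. By Lemma~\ref{lem:planar}, the law of large numbers, \eqref{eq:ols} and (G3), there is $\eta>0$ depending only on $\kappa$ such that all of the following hold with probability at least $1/2$:
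\begin{gather*}
\|\Psi(x^\star_{\le k}+t\xi)\|\le(1-4\eta)\sqrt k,\qquad\|z^\star_{\le k}\|\ge(1-\eta)\sqrt k,\\
\|\widehat x(k)-x^\star\|\le CK\sqrt d,\qquad\|y-A_{\le k}a\|\le C\tau\sqrt d+Cd,
\end{gather*}
and the least singular value of $A_{>k}$ is at least $\sqrt{n-k}/4$.

On this event, the residual $y-A_{\le k}a$ can be canceled by a vector $z_{>k}$ of norm at most $4\|y-A_{\le k}a\|/\tau$. Together with $z_{\le k}=\Psi(a)$, this gives a feasible latent vector. Since $\Psi$ is $2$-Lipschitz,
\[
\|\widehat z(n)\|\le(1-4\eta)\sqrt k+C(K+1)\sqrt d+C\sqrt k/K\le(1-2\eta)\sqrt k
\]
for $K$ large and $c_\kappa$ small. Thus $\|\widehat z(n)_{\le k}-z^\star_{\le k}\|\ge\eta\sqrt k$, and so $\|\widehat x(n)-x^\star\|\ge\eta\sqrt k/2$. Hence $E(n)\ge\eta^2k/8$. With \eqref{eq:ols}, this proves the theorem.
\end{proof}

\appendix

\section{Proofs of auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:planar}]
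We first find a smooth example. For $t\in(0,1]$, let $\psi=\mathrm{id}+V$, where
\[
V(x)=\varepsilon t\,\big(\sin(x_1/t),\ \cos(x_1/t)\sin x_2\big).
\]
The map $V$ is $2\varepsilon$-Lipschitz, so $\psi$ is a bijection. Let $X=\psi^{-1}(Z)$. Then
\[
\psi(X+t\xi)=Z+t\xi+V(X+t\xi)-V(X).
\]
Uniformly in $x$, we have $V(x)=O(t)$ and $\E_\xi V(x+t\xi)=e^{-1/2}V(x)+O(t^3)$. Hence
\begin{equation}\label{eq:planar}
\E\|\psi(X+t\xi)\|^2=2-2(1-e^{-1/2})\,\E\langle Z,V(X)\rangle+O(t^2).
\end{equation}
Let $\varphi$ be the standard Gaussian density on $\R^2$. The density of $X$ is
\[
\varphi(\psi(x))\det D\psi(x)=\varphi(x+O(t))\,\big(1+\varepsilon\cos(x_1/t)\big)(1+O(t)).
\]
As $t\to0$, it follows that
\[
\frac{\E\langle Z,V(X)\rangle}t=\varepsilon\int\Big(x_1\sin\frac{x_1}t+x_2\sin x_2\cos\frac{x_1}t\Big)\Big(1+\varepsilon\cos\frac{x_1}t\Big)\varphi(x)\,dx+o(1).
\]
By the Riemann--Lebesgue lemma, the limit is $\frac{\varepsilon^2}2\E[Z_2\sin Z_2]=\frac{\varepsilon^2}{2\sqrt e}>0$. So \eqref{eq:planar} is less than $2$ for some small $t$, which we fix.

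Now multiply $V$ by a slowly varying cutoff with large compact support, and interpolate linearly on a fine grid of right isosceles triangles. This gives uniformly bounded piecewise linear maps with finitely many pieces, which are $4\varepsilon$-Lipschitz and converge to $V$ locally uniformly. The corresponding inverses also converge locally uniformly. By dominated convergence, the strict inequality holds for one of these maps.
\end{proof}

The next proof counts pairs of points, as in the energy proof of Marstrand's projection theorem~\cite{mattila}.

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Let $S=\diag(\min\{\sigma_i,\sigma_{3m}\})$ and $T^2=\Tr S^2$. Then $T\ge\tau_{3m}$ and $\|S\|^2\le T^2/(3m)$. We may write $\Sigma z^\star=v_0+Sg$ with $v_0$ and $g$ independent. Revealing $v_0$ can only lower the Bayes risk. So we fix $v_0$ and consider estimating $X=\Phi(v_0+Sg)-\Phi(v_0)$ from $(A,AX)$.

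Let $X'$ be an independent copy of $X$. The vector $(S_{ii}^2/T^2)_i$ is a convex combination of vectors having $3m$ entries equal to $1/(3m)$ and all other entries zero. By \eqref{eq:bilip} and the convexity of $a\mapsto a^{-m}$,
\begin{equation}\label{eq:neg}
\E\|X-X'\|^{-2m}\le\Big(\frac{3m}{2T^2}\Big)^m\E(\chi^2_{3m})^{-m}\le\Big(\frac3{2T^2}\Big)^m .
\end{equation}

Let $Q$ be the dyadic cube of side $h\le T$ that contains $AX$. Put $\widehat X=\E[X\mid A,Q]$ and $\delta^2=\E\|X-\widehat X\|^2$. Call $(A,X)$ \emph{good} if $\|X-\widehat X\|\le2\delta$ and $\|AX\|\le2\kappa T\sqrt m$. By Markov's inequality, this has probability at least $1/2$. Good pairs use at most $M=(C\kappa T/h)^m$ cubes.

By the Cauchy--Schwarz inequality, with probability at least $1/(4M)$ both $(A,X)$ and $(A,X')$ are good and have the same cube. On this event $\|X-X'\|\le4\delta$. Given $X$ and $X'$, the probability of having the same cube is at most $(h/\|X-X'\|)^m$. Therefore
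\[
\frac1{4M}\le h^m\,\E\big[\mathbf 1_{\|X-X'\|\le4\delta}\|X-X'\|^{-m}\big]\le(4\delta h)^m\,\E\|X-X'\|^{-2m}.
\]
With \eqref{eq:neg}, this gives $\delta\ge cT/\kappa$. As $h\to0$, $\widehat X$ converges in $L^2$ to $\E[X\mid A,AX]$ by martingale convergence. So the Bayes risk is at least $cT^2/\kappa^2$.
\end{proof}

\section{Gaussian estimates}\label{app:gauss}

Here $A$ is a standard Gaussian matrix with $m$ rows, and $t\ge0$. Facts (G1)--(G3) are standard consequences of the Sudakov--Fernique, Chevet and Gordon inequalities and of Gaussian concentration~\cite{versh}. Fact (G4) is the Maurey--Pisier inequality~\cite{pisier}.

\begin{itemize}
\item[(G1)] If $f$ is $K$-Lipschitz, then $\omega(f(T))\le K\omega(T)$. Also $\omega(M\B^N)\le\|M\|_F$ for every matrix $M$.
\item[(G2)] If $\|x\|\le\rho$ on $T$, then $\sup_{x\in T}\|Ax\|\le\omega(T)+\rho(\sqrt m+t)$ with probability at least $1-e^{-t^2/2}$.
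\item[(G3)] For $a\le b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$. For a fixed matrix $B$, with the same probability,
\[
\big|\,\|B^\top A^\top\theta\|-\|B\|_F\,\big|\le C\|B\|(\sqrt m+t)\qquad\text{for all unit }\theta\in\R^m.
\]
\item[(G4)] If $Q$ is locally Lipschitz and $Q(g)$ is integrable, then for all real $\lambda$,
\[
\E e^{\lambda(Q(g)-\E Q(g))}\le\E e^{\pi^2\lambda^2\|\nabla Q(g)\|^2/8}.
\]
\item[(G5)] Let $U\subset\rho\B^N$ with $N\ge m$, and let $0<\varepsilon\le1$. If $f$ is $K$-Lipschitz on $U$ and $\|f\|\le\varepsilon K\rho$, then $\sup_U\|Af\|\le C\sqrt\varepsilon\,K\rho\sqrt N$ with probability at least $1-e^{-N}$.
\end{itemize}

To prove (G5), split $U$ into at most $(3/\varepsilon)^N$ pieces, each contained in a ball of radius $\varepsilon\rho$. By (G1), the image of each piece has width at most $\varepsilon K\rho\sqrt N$. Apply (G2) to each image with $t^2=2N\log(3e/\varepsilon)$, take a union bound, and use $\varepsilon\sqrt{\log(3e/\varepsilon)}\le C\sqrt\varepsilon$.

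\end{document}
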